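\documentclass[11pt]{article}
\usepackage{fullpage,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pj}{\mathcal{P}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gradf}{\operatorname{grad} f}

\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Cor}[Def]{Corollary}
\newtheorem{assumption}{Assumption}

\title{Sharp convergence rates for Riemannian adaptive\\ stochastic gradient algorithms on matrix manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
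Adaptive stochastic gradient algorithms on matrix manifolds, such as the RASA algorithm of Kasai, Jawanpuria and Mishra, reduce the squared gradient norm at the rate $O(\log T/\sqrt T)$ when run for $T$ iterations with step size $1/\sqrt t$. We show that the exact worst-case rate is
$T^{-1/2}\bigl(1+\int_{1/T}^1\omega(u)\,du/u\bigr)$,
where $\omega$ is the modulus of continuity of the Hessian. In particular, the unmodified algorithm converges at the rate $O(1/\sqrt T)$ whenever the Hessian is H\"older continuous, even if the objective and the iterates are unbounded. The matching lower bound holds for an average of two smooth functions of two variables. The analysis also covers momentum and larger step sizes. On a compact manifold and with a Lipschitz Hessian, the step size $t^{-3/7}$ and a local average of the iterates give the rate $O(T^{-4/7})$, with one stochastic gradient per iteration and no vector transport.
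\end{abstract}

\section{Introduction}

Many learning problems are posed over matrices with orthonormal columns, over subspaces, or over products of such sets with a Euclidean space. The basic method for large instances is Riemannian stochastic gradient descent \citep{bonnabel}. \citet{kasai} introduced an adaptive version, RASA, which rescales the rows and the columns of the stochastic gradient. For a smooth non-convex objective $f$, bounded stochastic gradients and the step size $\alpha_t=1/\sqrt t$, their Theorem~4.4 and Corollary~4.5 give
\begin{equation}\label{eq:old}
\min_{t\le T}\EE\|\gradf(x_t)\|^2=O\bigl(\log T/\sqrt T\bigr).
\end{equation}
The later framework of \citet{sakai} gives the same rate for this step size and a fixed batch size. So do the usual Euclidean analyses of stochastic gradient descent (SGD) and AMSGrad \citep{ghadimi,chen}.

These analyses allow the noise to raise the objective by about $\alpha_t^2$ in step $t$, and $\sum_{t\le T}\alpha_t^2$ is the logarithm in \eqref{eq:old}. A single step can indeed cost that much. We show that this cost cannot be incurred step after step if the Hessian is uniformly continuous. Over long stretches the cost per step is only
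\[
\alpha_t^2\,\omega(\rho_t),\qquad\text{where }\ \rho_t^2\,\omega(\rho_t)=\alpha_t
\]
and $\omega$ is the modulus of continuity of the Hessian. For a Lipschitz Hessian this is $\alpha_t^{7/3}$.

Our contributions are the following.
\begin{itemize}
\item For RASA with its original step size, we replace $\log T$ in \eqref{eq:old} by $1+\int_{1/T}^1\omega(u)\,du/u$. The rate is therefore $O(1/\sqrt T)$ for every H\"older continuous Hessian. No horizon, restart or bound on the iterates is used. To our knowledge this is new even for Euclidean SGD.
\item With larger step sizes and a locally averaged output, the same recursion beats the exponent $1/2$. For a Lipschitz Hessian the rate is $O(T^{-4/7})$ on compact manifolds and $O(T^{-4/7}\log T)$ in general. All upper bounds allow momentum and any bounded monotone preconditioner.
\item We prove a matching lower bound in dimension two, for every $\omega$ and every step size $t^{-\gamma}$ with $0<\gamma\le1/2$. It shows that \eqref{eq:old} cannot be improved under the hypotheses of \citet{kasai} alone. The logarithmic term is bounded exactly when $\int_0^1\omega(u)\,du/u<\infty$.
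\end{itemize}

Section~\ref{sec:prelim} fixes notation and recalls RASA. Section~\ref{sec:alg} describes the algorithm that we analyze, and Section~\ref{sec:analysis} states the results. Section~\ref{sec:related} compares them with earlier work, and Section~\ref{sec:concl} discusses their limits. Complete proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection*{Matrix manifolds}

Let $\M$ be a smooth embedded submanifold of $\R^{n\times r}$ with the metric induced by the Frobenius inner product; see \citet{absil} for background. We write $\|\cdot\|$ for the Frobenius norm of a matrix and for the operator norm of a linear map on $\R^{n\times r}$. The problem is
\[
\min_{x\in\M}f(x),
\]
and we abbreviate $g(x)=\gradf(x)$. The map $R_x:T_x\M\to\M$ is a retraction, and $\Pj_x$ is the orthogonal projector onto $T_x\M$. More generally, $\Pj_x$ may project onto a subspace of $T_x\M$ that contains $g(x)$. This covers the Grassmann manifold, represented on the Stiefel manifold with the horizontal projector.

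Near $\M$, let $\pi$ be the nearest-point projection onto $\M$. At $x\in\M$ its derivative $\pi'(x)$ is the orthogonal projector onto $T_x\M$. On the Stiefel manifold, $\pi$ returns the polar factor.

\subsection*{Row and column adaptation}

Let $\bG_t$ be the stochastic gradient at $x_t$ and let $\beta\in(0,1)$. Starting from zero vectors, RASA computes
\begin{align*}
\bl_t&=\beta\bl_{t-1}+(1-\beta)\operatorname{diag}(\bG_t\bG_t^\top)/r,&\hat\bl_t&=\max(\hat\bl_{t-1},\bl_t),\\
\br_t&=\beta\br_{t-1}+(1-\beta)\operatorname{diag}(\bG_t^\top\bG_t)/n,&\hat\br_t&=\max(\hat\br_{t-1},\br_t).
\end{align*}
It then sets $x_{t+1}=R_{x_t}(-\alpha_t\Pj_{x_t}D_t\bG_t)$, where $D_t$ is the self-adjoint linear map
\begin{equation}\label{eq:D}
D_t\mathbf A=\operatorname{Diag}(\hat\bl_t^{-1/4})\,\mathbf A\,\operatorname{Diag}(\hat\br_t^{-1/4}).
\end{equation}

\section{Riemannian adaptive stochastic gradient with local averaging}\label{sec:alg}

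Algorithm~\ref{alg} adds two optional features to RASA. The first is a momentum term, kept in the ambient space. The second is an output rule that does not affect the iterates. With $\beta_1=0$, the points $x_t$ are exactly those of RASA.

\begin{algorithm}[ht]
\caption{RASA with optional momentum and local averaging}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Step sizes $\alpha_t$, momentum $\beta_1\in[0,1)$, and, for the output only, the scales $\rho_t,\mu_t$ of \eqref{eq:scales}.
\STATE Choose $x_1\in\M$ and set $\bM_0=0$.
\FOR{$t=1,\dots,T$}
\STATE Draw $\bG_t$ and form $D_t$ by \eqref{eq:D}.
\STATE $\bM_t=\beta_1\bM_{t-1}+(1-\beta_1)\bG_t$.
\STATE $x_{t+1}=R_{x_t}(-\alpha_t\Pj_{x_t}D_t\bM_t)$.
\ENDFOR
\STATE Let $N$ be the largest power of two with $2N\le T$, and let $m=\lfloor1/(\alpha_N\mu_N)\rfloor$.
\STATE Draw $t$ uniformly from $\{N,\dots,3N/2-1\}$, independently of the iterates.
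\STATE Let $k$ be the first $j\in\{1,\dots,m\}$ with $\|x_{t+j}-x_t\|>\rho_N$, or $k=m$ if there is none.
\STATE Return $\hat x_T=\pi\bigl(\sum_{j=0}^{k-1}\alpha_{t+j}x_{t+j}\big/\sum_{j=0}^{k-1}\alpha_{t+j}\bigr)$.
\end{algorithmic}
\end{algorithm}

The output rule averages the iterates from a random time until they leave a small ball. It is a variant of the ball-controlled averaging of \citet{fang}. The random index can be drawn whenever the counter reaches a power of two. The average can thus be maintained online in $O(nr)$ memory, without knowing $T$.

\section{Convergence rate analysis}\label{sec:analysis}

\subsection{Definitions and assumptions}

Let $\F_t$ be the history up to and including $\bG_t$. Our first assumption is the setting of \citet{kasai}.

\begin{assumption}\label{as:basic}
There are positive constants $\Delta,H,L,c$ such that:

(A1) $f$ is continuously differentiable, $f_{\inf}=\inf_\M f$ is finite, and $f(x_1)-f_{\inf}\le\Delta$.

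(A2) $\EE[\bG_t\mid\F_{t-1}]=g(x_t)$, $\|\bG_t\|\le H$, and $\|g\|\le H$ on $\M$.

(A3) $f(R_x(\xi))\le f(x)+\langle g(x),\xi\rangle+\frac L2\|\xi\|^2$ for all $x\in\M$ and $\xi\in T_x\M$.

(A4) $D_t$ is self-adjoint and $\F_t$-measurable, and $H^{-1}I\preceq D_{t+1}\preceq D_t\preceq c^{-1}I$.
\end{assumption}

For \eqref{eq:D}, the upper bound in (A4) is the hypothesis on the initial weights in \citet[Corollary~4.5]{kasai}. The other inequalities hold because the entries of $\hat\bl_t$ and $\hat\br_t$ are nondecreasing and at most $H^2$. Our upper bounds use nothing about $D_t$ beyond (A4). They therefore apply as well to the one-sided and vectorized variants of RASA, to AMSGrad \citep{reddi} and its Riemannian version \citep{sakai}, and to Riemannian SGD.

We add two assumptions. The first makes the geometry uniform.

\begin{assumption}\label{as:geom}
There are $\varrho>0$ and $K\ge1$ with the following properties. On $U=\{y:\operatorname{dist}(y,\M)<\varrho\}$ the maps $\pi$ and $y\mapsto\Pj_{\pi(y)}$ are well defined and $C^2$, and their first and second derivatives are bounded by $K$. Moreover, $\|R_x(\xi)-x-\xi\|\le K\|\xi\|^2$ for all $x\in\M$ and $\xi\in T_x\M$.
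\end{assumption}

This holds for $\R^{n\times r}$, for compact submanifolds with a smooth retraction and smooth $\Pj_x$ (see \citealp{boumal}, for the retraction bound), and for products of these. The second assumption quantifies the continuity of the Hessian.

\begin{Def}
A \emph{modulus} is a nondecreasing function $\omega:(0,\infty)\to(0,1]$ such that $\omega(1)=1$ and $\omega(u)/u$ is nonincreasing.
\end{Def}

\begin{assumption}\label{as:hess}
There is a modulus $\omega$ and, for each $x\in\M$, a linear map $J_x$ on $\R^{n\times r}$ with $\|J_x\|\le K$, such that
\[
\|g(x')-g(x)-J_x(x'-x)\|\le K\,\omega(\|x'-x\|)\,\|x'-x\|\qquad\text{for all }x'\in\M\setminus\{x\}.
\]
\end{assumption}

For $\omega\equiv1$ this only says that $g$ is Lipschitz. In Euclidean space it holds if $\nabla^2f$ is bounded and has modulus of continuity $O(\omega)$. On a compact manifold it holds if $f$ extends to such a function near $\M$. We call $\omega(u)=\min(u^\nu,1)$, with $0<\nu\le1$, the \emph{$\nu$-H\"older case}. The PCA and ICA objectives studied by \citet{kasai} are polynomials on the Stiefel manifold, so they have $\nu=1$. The assumption concerns only $f$, and the stochastic gradients need not be continuous in $x$.

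A modulus is continuous, so given step sizes $\alpha_t$ we may define $\rho_t$, $\mu_t$ and $\Lambda_T$ by
\begin{equation}\label{eq:scales}
\rho_t^2\,\omega(\rho_t)=\alpha_t,\qquad\mu_t=\omega(\rho_t),\qquad\Lambda_T=1+\sum_{t=1}^T\alpha_t^2\mu_t .
\end{equation}

\subsection{Convergence analysis of Algorithm~\ref{alg}}\label{sec:upper}

Throughout this subsection, Assumptions~\ref{as:basic}--\ref{as:hess} hold and $\alpha_t=\alpha_0t^{-\gamma}$, with any $\alpha_0>0$ and $0<\gamma\le1/2$. The constants $C$, $N_0$ and $T_0$ depend only on $n,r,\Delta,H,L,c,K,\varrho,\alpha_0,\gamma$ and $\beta_1$.

The central estimate limits the rise of the objective between times $N$ and $2N$. The usual descent argument gives $N\alpha_N^2$ in place of $N\alpha_N^2\mu_N$.

\begin{Lem}\label{lem:epoch}
For all $N\ge N_0$,
\[
\EE f(x_{2N})\le\EE f(x_N)+C\bigl(\rho_N+N\alpha_N^2\mu_N\bigr).
\]
\end{Lem}

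It leads to the main theorem.

\begin{Thm}\label{thm:main}
For all $T\ge T_0$ the output $\hat x_T$ is well defined, and
\begin{align}
\frac1T\sum_{t=1}^T\EE\|\gradf(x_t)\|^2&\le C\Bigl(\frac{\Lambda_T}{T\alpha_T}+\alpha_T\Bigr),\label{eq:raw}\\
\EE\|\gradf(\hat x_T)\|^2&\le C\,\frac{\Lambda_T}{T\alpha_T}.\label{eq:avg}
\end{align}
If moreover $f\le f_{\inf}+\Delta$ on all of $\M$, then
\begin{equation}\label{eq:bdd}
\EE\|\gradf(\hat x_T)\|^2\le C\Bigl(\frac1{T\alpha_T}+\alpha_T\mu_T\Bigr).
\end{equation}
\end{Thm}

\noindent{\bf Proof sketch:} We follow $f$ along a moving average $Y$ of the trajectory. The path $Y$ is Lipschitz, so the chain rule produces no second-order term. On a window where the iterates move little, the mean update is nearly affine, and $Y$ nearly solves a preconditioned gradient flow. The iterates can also move quickly, for example near a saddle point, and there the window must be short. We choose its length pathwise, as a Lipschitz function of time. A window is short only near a place where $Y$ itself moves quickly. By the Hardy--Littlewood maximal inequality, the errors from short windows are then a small fraction of $\int\|\dot Y\|^2$, and the decrease of $f$ along the flow absorbs them. Appendices~\ref{app:epoch} and~\ref{app:main} give the details.

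\medskip
For the step size of \citet{kasai} we obtain the following.

\begin{Cor}[Rate of the iterates]\label{cor:dini}
Let $\alpha_t=\alpha_0/\sqrt t$ and $\Omega_T=1+\int_{1/T}^1\omega(u)\,du/u$. Then $C^{-1}\Omega_T\le\Lambda_T\le C\Omega_T$, and for all $T\ge1$,
\[
\min_{t\le T}\EE\|\gradf(x_t)\|^2\le\frac1T\sum_{t=1}^T\EE\|\gradf(x_t)\|^2\le\frac{C\,\Omega_T}{\sqrt T}.
\]
The rate is $o(\log T/\sqrt T)$ if $\omega(0+)=0$. It is $O(1/\sqrt T)$ if $\int_0^1\omega(u)\,du/u<\infty$, and in particular in every H\"older case.
\end{Cor}

Larger steps improve the exponent.

\begin{Cor}[Rate of the averaged output]\label{cor:holder}
In the $\nu$-H\"older case, let $\gamma=(2+\nu)/(4+3\nu)$. Then for $T\ge T_0$,
\[
\EE\|\gradf(\hat x_T)\|^2\le C\,T^{-\frac{2+2\nu}{4+3\nu}}\log T .
\]
The factor $\log T$ can be omitted if $f\le f_{\inf}+\Delta$ on $\M$. In particular, for a Lipschitz Hessian on a compact manifold, the step size $\alpha_0t^{-3/7}$ gives the rate $O(T^{-4/7})$.
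\end{Cor}

\noindent{\bf Remark 1:} If $T$ is known in advance, \eqref{eq:bdd} is also available for unbounded $f$. Start the counter of Algorithm~\ref{alg} at $N-1$ instead of $1$. Then $f(x_N)-f_{\inf}\le C$ by (A3), and the claim follows from the single-epoch bound \eqref{eq:output} below.

\subsection{A matching lower bound}

\begin{Thm}\label{thm:lower}
Fix a modulus $\omega$, an exponent $\gamma\in(0,1/2]$ and $\beta\in(0,1)$. Let $\M=\R^{2\times1}$, $R_x(\xi)=x+\xi$ and $\alpha_t=t^{-\gamma}$. There are $c_0,p_0>0$ such that for every $T$ there exist a point $x_1$ and $C^\infty$ functions $f_+,f_-$ with the following properties.

(i) Let $f=(f_++f_-)/2$ and $\bG_t=\nabla f_{\zeta_t}(x_t)$, where the $\zeta_t$ are independent uniform signs. Then Assumptions~\ref{as:basic}--\ref{as:hess} hold for RASA with modulus $\omega$ and with constants independent of $T$, and $f$ attains its minimum.

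(ii) With probability at least $p_0$, the iterates of RASA satisfy
\[
\|\nabla f(x)\|^2\ge c_0\,\frac{\Lambda_T}{T\alpha_T}\qquad\text{for every }x\in\operatorname{conv}\{x_1,\dots,x_T\}.
\]
The same example works for SGD.
\end{Thm}

\noindent{\bf Proof sketch:} One coordinate carries a rising sawtooth whose teeth have width about $\rho_t$ and height about $\alpha_t$. This is the shape that Assumption~\ref{as:hess} permits. The noise is active on the rising part of each tooth and vanishes on a stretch of the falling part. The iterate can therefore diffuse up to the next tooth but cannot return, and it gains about $\alpha_t^2\mu_t$ per step. This gain pays for a constant slope in the other coordinate. See Appendix~\ref{app:lower}.

\medskip
\noindent{\bf Remark 2:} Theorem~\ref{thm:lower} shows that \eqref{eq:avg} and Corollary~\ref{cor:dini} have the exact order in $T$, for every modulus. With $\omega\equiv1$ it shows that \eqref{eq:old} is sharp under Assumption~\ref{as:basic}. With $\nu=1$ the lower bound is at least of order $T^{\gamma-1}+T^{-4\gamma/3}\ge T^{-4/7}$, so neither another $\gamma\in(0,1/2]$ nor another averaging rule improves the exponent $4/7$.

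\section{Related works}\label{sec:related}

The closest Riemannian results are those of \citet{kasai} and \citet{sakai}. The latter analyze monotone diagonal preconditioners on embedded submanifolds, without momentum. They obtain \eqref{eq:old} for a fixed batch size and remove the logarithm when the batch size grows. On the Stiefel manifold, \citet{yuan} give a horizon-free momentum method that reaches gradient norm $\varepsilon$ in $\tilde O(\varepsilon^{-4})$ iterations, which is again $\tilde O(T^{-1/2})$ for the squared norm. They also give a variance-reduced method with the faster rate $\tilde O(T^{-2/3})$. That method assumes uniformly smooth sample functions and evaluates each sample at two points, so it belongs to a stronger oracle model than ours.

In Euclidean space, the logarithm is usually avoided by tuning a constant step size to the horizon; see \citet{ghadimi} for SGD, \citet{zhou} for AMSGrad, and \citet{li} for two-sided Shampoo. Restarting such a scheme with doubling horizons also avoids it, but changes the algorithm. When $f$ is bounded, summing the descent inequality over $[T/2,T]$ suffices. Corollary~\ref{cor:dini} needs none of these devices or conditions.

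The exponent $4/7$, that is, the complexity $\varepsilon^{-3.5}$, is known in Euclidean space. \citet{fang} obtained it up to logarithmic factors for SGD with a constant step size tuned to $\varepsilon$, together with a second-order guarantee under dispersive noise. Our output rule and its scales for $\nu=1$ come from their work. \citet{cutkosky} obtained it without logarithms for a normalized method with extrapolated gradients, and \citet{xie} for the adaptive method Adan. Corollary~\ref{cor:holder} attains it on manifolds, for the plain RASA recursion, with horizon-free step sizes.

\citet{drori} prove lower bounds for SGD by combining a linear coordinate with noise that raises the objective. We borrow this plan. Their construction uses a new coordinate at every step, so it does not constrain bounds whose constants depend on the dimension, such as \eqref{eq:old}. For Lipschitz Hessians it gains $\alpha_t^3$ per step, whereas ours gains the maximal order $\alpha_t^{7/3}$. The algorithm-independent bounds of \citet{arjevani20,arjevani23} also use growing dimension, and assume only bounded variance. Logarithmic lower bounds are known for AdaGrad \citep{jiang} and for the objective value at the averaged iterate in convex problems \citep{ou}. The mechanism in our example, transport by state-dependent diffusion, is known in physics from \citet{buttiker} and \citet{landauer}.

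Our proofs also use several standard tools. Interpolation in the time $\sum\alpha_t$ comes from the ODE method \citep{benaim}. The shifted sequence that removes momentum, and the replacement of $D_t$ by $D_{t-1}$, appear in \citet{zhou} and \citet{chen}. Smoothing at a scale given by a distance function follows the idea of Whitney's extension method \citep{stein}.

\section{Discussion and conclusion}\label{sec:concl}

The continuity of the Hessian determines how far the noise can push the objective upward over a long run. This quantity, $\Lambda_T$, gives the exact worst-case rate of RASA for its original step size. It also shows how much larger the steps can be when the output is averaged.

The results have limits. The upper bounds add Assumptions~\ref{as:geom} and~\ref{as:hess} to the hypotheses of \citet{kasai}. Theorem~\ref{thm:lower} shows that the continuity of the Hessian cannot be dropped, but we make no such claim for the uniform geometry. We retain bounded stochastic gradients and the constant $c$, and we have not optimized the dependence on any parameter other than $T$. The lower bound concerns RASA and SGD, and it does not address the sharpness of \eqref{eq:bdd} for bounded objectives. Its sample functions are not uniformly smooth, and we do not know whether uniform smoothness of the samples can replace the continuity of the Hessian in Corollary~\ref{cor:dini}.

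\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{app}

\subsection{Conventions and auxiliary lemmas}

A modulus satisfies $\omega(u)\ge\min(u,1)$ and $\omega(bu)\le b\,\omega(u)$ for $b\ge1$. The sequences $\rho_t$ and $\mu_t$ are nonincreasing. When $\alpha_t\le1$ we have $\rho_t\le\mu_t\le1$, and $\rho_t^2\mu_t=\alpha_t$ gives
\begin{equation}\label{eq:order}
\alpha_t^{1/2}\le\rho_t\le\alpha_t^{1/3}\le\mu_t\le1,\qquad t\alpha_t\mu_t\ge\alpha_0^{4/3}\,t^{1/3}.
\end{equation}

Until Appendix~\ref{app:lower}, the symbols $C$ and $O(\cdot)$ depend only on the parameters listed in Section~\ref{sec:upper}. The number $N_0$ is a sufficiently large power of two depending on the same parameters. By \eqref{eq:order}, the quantities $\rho_N$, $\alpha_N/\rho_N$ and $1/(N\alpha_N\mu_N)$ are as small as we wish for $N\ge N_0$. All Taylor expansions below take place on segments within $O(\rho_{N_0})$ of $\M$, and hence inside $U$.

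We use two classical inequalities. For $\phi:\R\to[0,\infty)$, let $\phi^*(s)=\sup_{I\ni s}|I|^{-1}\int_I\phi$, where $I$ ranges over bounded intervals of positive length. The Hardy--Littlewood inequality states that $\int(\phi^*)^p\le C_p\int\phi^p$ for $1<p<\infty$ \citep[Chapter~I]{stein}. The Burkholder--Davis--Gundy inequality states that martingale differences $d_i$ in a Euclidean space satisfy $\EE\max_j\|\sum_{i\le j}d_i\|^p\le C_p\,\EE(\sum_i\|d_i\|^2)^{p/2}$ for $p\ge2$.

For a linear map $D$ and $y\in U$, define the mean field
\[
b_D(y)=\Pj_{\pi(y)}D\,g(\pi(y)).
\]
Let $D$ be self-adjoint with $H^{-1}I\preceq D\preceq c^{-1}I$. Then $b_D$ is $C$-Lipschitz on segments in $U$. Since $\Pj_xg(x)=g(x)$, we also have
\begin{equation}\label{eq:field}
\langle g(\pi(y)),b_D(y)\rangle\ge H^{-1}\|g(\pi(y))\|^2,\qquad\|b_D(y)\|\le c^{-1}\|g(\pi(y))\|.
\end{equation}
Put $\delta_t=\tr(D_{t-1}-D_t)$. By (A4), $\|D_{t-1}-D_t\|\le\delta_t$ and $\sum_{t\ge2}\delta_t\le nr/c$.

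\begin{Lem}[Ambient recursion]\label{lem:ambient}
For $t\ge N_0$ there are $\F_{t-1}$-measurable points $z_t$ with $\|z_t-x_t\|\le C\alpha_t$ and
\begin{equation}\label{eq:z}
z_{t+1}=z_t-\alpha_t\bigl(b_{D_{t-1}}(x_t)+\xi_t+e_t\bigr),
\end{equation}
where $\xi_t$ is $\F_t$-measurable, $\EE[\xi_t\mid\F_{t-1}]=0$, $\|\xi_t\|\le C$ and $\|e_t\|\le C(\alpha_t+\delta_t)$.
\end{Lem}

\begin{proof}
Let $\vartheta=\beta_1/(1-\beta_1)$, so that $\bG_t=\bM_t+\vartheta(\bM_t-\bM_{t-1})$. Note that $\|\bM_t\|\le H$. Set $B_t=\alpha_t\Pj_{x_t}D_{t-1}$ and $z_t=x_t-\vartheta B_t\bM_{t-1}$. Assumption~\ref{as:geom} and the bound $\alpha_t-\alpha_{t+1}\le C\alpha_t^2$ give
\[
x_{t+1}-x_t=-B_t\bM_t+O(\alpha_t^2+\alpha_t\delta_t),\qquad B_{t+1}-B_t=O(\alpha_t^2+\alpha_t\delta_t).
\]
Hence $z_{t+1}-z_t=-B_t\bG_t+O(\alpha_t^2+\alpha_t\delta_t)$. Take $\xi_t=\Pj_{x_t}D_{t-1}(\bG_t-g(x_t))$.
\end{proof}

\begin{Lem}[Averaging the mean field]\label{lem:jensen}
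Let $\operatorname{av}$ denote the mean under a probability measure on pairs $(y,D)$ with $\|D\|\le1/c$. Put $\bar y=\operatorname{av}y$ and $\bar D=\operatorname{av}D$. Suppose that $\|y-\bar y\|\le h\le1$ and $\|D-\bar D\|\le V$ almost everywhere, and that the closed ball of radius $h$ about $\bar y$ lies in $U$. Then
\[
\|\operatorname{av}b_D(y)-b_{\bar D}(\bar y)\|\le Ch\bigl(\omega(h)+V\bigr).
\]
\end{Lem}

\begin{proof}
Expand $\pi$ and $\Pj_{\pi(\cdot)}$ to first order at $\bar y$, with remainders $O(h^2)$. Expand $g$ at $\pi(\bar y)$ by Assumption~\ref{as:hess}. Since $\omega(Kh)\le K\omega(h)$ and $h\le\omega(h)$, multiplying the expansions gives
\[
b_D(y)=b_D(\bar y)+A(D,y-\bar y)+O(h\,\omega(h)).
\]
Here $A$ is bilinear, depends only on $\bar y$, and has norm at most $C$. The first term has mean $b_{\bar D}(\bar y)$. The second has mean $\operatorname{av}A(D-\bar D,y-\bar y)=O(hV)$, because $\operatorname{av}(y-\bar y)=0$.
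\end{proof}

\subsection{Proof of Lemma~\ref{lem:epoch}}\label{app:epoch}

Fix $N\ge N_0$ and write $\alpha,\rho,\mu$ for $\alpha_N,\rho_N,\mu_N$. For $N\le t\le2N$ we have $\alpha/2\le\alpha_t\le\alpha$. Put
\[
\ell_0=1/\mu,\qquad a=\rho\,\ell_0^{-1/4},\qquad q_0=\rho/\ell_0,\qquad\Theta_N=\rho+N\alpha^2\mu .
\]
Then $\rho^2=\alpha\ell_0$ and $q_0^2=\alpha\mu$.

\paragraph{Step 1: interpolation and error terms.}
Let $s_t=\sum_{N\le i<t}\alpha_i$ and $S=s_{2N}$. Then $\ell_0<S\le N\alpha$ by \eqref{eq:order}. Let $X$ and $W$ be the piecewise linear paths with
\[
X(s_t)=z_t,\qquad W(s_t)=\sum_{N\le i<t}\alpha_i\xi_i\qquad(N\le t\le2N),
\]
extended as constants beyond $S$. For $s\in[s_t,s_{t+1})$ and $N\le t<2N$, put $D(s)=D_{t-1}$ and $e(s)=\alpha_t+\delta_t$. Put $D(s)=D_{2N-1}$ for $s\ge S$, and $e=0$ outside $[0,S)$. By Lemma~\ref{lem:ambient}, the path $X$ is $C$-Lipschitz, stays within $C\alpha\le\rho/8$ of $\M$, and satisfies
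\begin{equation}\label{eq:ode}
\|\dot X(s)+b_{D(s)}(X(s))+\dot W(s)\|\le Ce(s)\qquad\text{for a.e. }s\in[0,S].
\end{equation}

For $s\in[0,S]$ define
\[
\Xi(s)=\sup_{0<u\le\ell_0}\frac{\|W(s+u)-W(s)\|}{\rho\,(u/\ell_0)^{3/8}},\qquad V(s)=\tr\bigl(D(s)-D(s+\ell_0)\bigr),
\]
and let $Z=q_0\Xi^6+\rho V+e^*$. By monotonicity, any two averages of values of $D$ on $[s,s+\ell_0]$ differ by at most $V(s)$ in norm. We claim that
\begin{equation}\label{eq:Z}
\EE\,\Xi(s)^{12}\le C\quad\text{for each }s,\qquad\EE\int_0^SZ^2\le C\Theta_N .
\end{equation}

For fixed $s$ and $u_0$, the increment $W(s+u_0)-W(s)$ is a sum of the $\xi_t$ with deterministic weights in $[0,\alpha]$ whose total is at most $u_0$. The supremum of $\|W(s+u)-W(s)\|$ over $u\le u_0$ is attained at a partial sum. By the Burkholder--Davis--Gundy inequality, its $L^{12}$ norm is at most $C\sqrt{\alpha u_0}=C\rho(u_0/\ell_0)^{1/2}$. Splitting $(0,\ell_0]$ dyadically gives
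\[
\|\Xi(s)\|_{L^{12}}\le C\sum_{j\ge0}2^{-j/2}\,2^{3(j+1)/8}\le C.
\]
Thus the first term of $Z$ contributes at most $Cq_0^2S\le C\Theta_N$. Next, $V\le nr/c$ and $\int_0^SV\le\ell_0nr/c$. The second term therefore contributes at most $C\rho^2\ell_0\le C\rho$, since $\rho\le\mu$. Finally, $\int(e^*)^2\le C\int e^2\le C(\alpha^2S+\alpha)\le C\Theta_N$. This proves \eqref{eq:Z}.

Steps 2--4 are carried out for each sample path separately. The objects defined there need not be adapted.

\paragraph{Step 2: a moving average with variable window.}
Call an interval $[u,v]\subset[0,S]$ \emph{fast} if $\|X(v)-X(u)\|>a(v-u)^{1/4}$. For $s\in[0,S]$ let
\[
\ell(s)=\min\Bigl\{\ell_0,\ \inf_{[u,v]\text{ fast}}\max(|s-u|,|s-v|)\Bigr\},
\]
with $\inf\emptyset=\infty$. The infimum may be restricted to rational endpoints, so $\ell(s)$ is measurable. The function $\ell$ is $1$-Lipschitz. It is bounded away from zero, because fast intervals have length at least $(a/C)^{4/3}$.

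Let $\kappa\in(0,4^{-4}]$ be a constant to be fixed at the end of Step 4. Until then, $C$ does not depend on $\kappa$. Define
\[
\tau=\kappa\ell,\qquad h=a\tau^{1/4},\qquad q=a\ell^{-3/4},\qquad Y(s)=\frac1{\tau(s)}\int_s^{s+\tau(s)}X(v)\,dv .
\]
Then
\begin{equation}\label{eq:hq}
h\le\rho/4,\qquad h/\ell=\kappa^{1/4}q,\qquad q/q_0=(\ell_0/\ell)^{3/4}.
\end{equation}
Since $\tau(s)<\ell(s)$, the window $[s,s+\tau(s)]$ contains no fast interval. As $X$ is constant beyond $S$, any two values of $X$ on the window differ by at most $h(s)$. Consequently
\begin{equation}\label{eq:close}
\|X(v)-Y(s)\|\le h(s)\qquad\text{for }v\in[s,s+\tau(s)].
\end{equation}
The path $Y$ is Lipschitz, and almost everywhere
\begin{equation}\label{eq:Ydot}
\dot Y(s)=\frac{X(s+\tau)-X(s)}\tau+\frac{\dot\tau}\tau\bigl(X(s+\tau)-Y(s)\bigr),\qquad|\dot\tau|\le\kappa .
\end{equation}
In particular, $\|\dot Y\|\le\min(C,2h/\tau)$. Set $\dot Y=0$ outside $[0,S]$, and let $\mathcal E=\int_0^S\|\dot Y\|^2$.

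\paragraph{Step 3: short windows are controlled by $\mathcal E$.}
We claim that
\begin{equation}\label{eq:q}
\int_0^Sq^2\le q_0^2S+C\mathcal E .
\end{equation}
Let $[u,v]$ be fast. Then $\ell(u)$ and $\ell(v)$ are at most $v-u$, so $h(u)$ and $h(v)$ are at most $\frac a4(v-u)^{1/4}$. By \eqref{eq:close} and H\"older's inequality,
\[
\frac a2(v-u)^{1/4}\le\|Y(v)-Y(u)\|\le(v-u)^{1/4}\Bigl(\int_u^v\phi\Bigr)^{3/4},\qquad\text{where }\phi=\|\dot Y\|^{4/3}.
\]
Hence $\int_u^v\phi\ge(a/2)^{4/3}$ for every fast interval.

Suppose that $\ell(s)<\ell_0$. For every $\ell'>\ell(s)$, the interval $[s-\ell',s+\ell']$ contains a fast interval. Therefore $\phi^*(s)\ge(a/2)^{4/3}/(2\ell(s))$, which means that $q(s)^2\le2^{7/2}\phi^*(s)^{3/2}$. If instead $\ell(s)=\ell_0$, then $q(s)=q_0$. The maximal inequality with $p=3/2$ now gives \eqref{eq:q}.

\paragraph{Step 4: descent along the moving average.}
The map $s\mapsto s+\tau(s)$ is continuous and strictly increasing. Let $S'\in(0,S)$ solve $S'+\tau(S')=S$. For $s\le S'$, let $\bar D(s)$ be the mean of $D$ over $[s,s+\tau(s)]$, and define $\eta$ by
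\[
\dot Y=-b_{\bar D}(Y)+\eta .
\]
Insert \eqref{eq:ode} into \eqref{eq:Ydot}, and apply Lemma~\ref{lem:jensen} to the pairs $(X(v),D(v))$ on the window. This gives
\[
\|\eta\|\le Ch\,\omega(h)+ChV+Ce^*+\frac{\kappa h}\tau+\frac{\|W(s+\tau)-W(s)\|}\tau .
\]
We have $\omega(h)\le\mu\le1/\ell$ and $\kappa/\tau=1/\ell$. By \eqref{eq:hq}, the first and fourth terms are at most $C\kappa^{1/4}q$. The last term is at most
\[
\Xi\,q_0(\ell_0/\tau)^{5/8}=(\kappa^{1/4}q)^{5/6}\,(\kappa^{-5}q_0\Xi^6)^{1/6}\le\kappa^{1/4}q+\kappa^{-5}q_0\Xi^6 .
\]
Thus
\begin{equation}\label{eq:eta}
\|\eta\|\le C\kappa^{1/4}q+C\kappa^{-5}Z\qquad\text{a.e. on }[0,S'].
\end{equation}

Let $p(s)=\pi(Y(s))$. Since $\|Y-p\|\le\rho$, we have $\|\pi'(Y)-\pi'(p)\|\le K\rho$. Also, $\pi'(p)$ is self-adjoint and fixes $g(p)$. Using \eqref{eq:field} and the smallness of $\rho$, we get
\begin{align*}
\frac d{ds}f(p)=\langle g(p),\pi'(Y)\dot Y\rangle
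&\le-\frac{\|g(p)\|^2}H+\|g(p)\|\,\|\eta\|+K\rho\,\|g(p)\|\Bigl(\frac{\|g(p)\|}c+\|\eta\|\Bigr)\\
&\le-\frac{\|g(p)\|^2}{2H}+C\|\eta\|^2\ \le\ -\frac{c^2}{4H}\|\dot Y\|^2+C\|\eta\|^2 .
\end{align*}
The last inequality uses $\|\dot Y\|^2\le2c^{-2}\|g(p)\|^2+2\|\eta\|^2$.

We integrate this over $[0,S']$ and account for the two ends. By \eqref{eq:close}, $Y(0)$ is within $\rho$ of $x_N$, and $Y(S')$ is within $\rho$ of $x_{2N}$. The gradient of $f\circ\pi$ is bounded by $KH$. Hence $f(p(0))=f(x_N)+O(\rho)$ and $f(p(S'))=f(x_{2N})+O(\rho)$. The remaining interval $[S',S]$ has length $\tau(S')$, and $\tau\ge\tau(S')/2$ on it. Since $\|\dot Y\|^2\le Ch/\tau$, this interval contributes at most $C\rho$ to $\mathcal E$. Together with \eqref{eq:q} and \eqref{eq:eta}, we obtain
\[
f(x_{2N})-f(x_N)+\frac{c^2}{4H}\mathcal E\le C\rho+C\kappa^{1/2}\bigl(q_0^2S+\mathcal E\bigr)+C\kappa^{-10}\int_0^SZ^2 .
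\]
Now fix $\kappa$ so small that $C\kappa^{1/2}\le c^2/(8H)$. Taking expectations and using \eqref{eq:Z} gives
\begin{equation}\label{eq:master}
\EE f(x_{2N})+\frac{c^2}{8H}\,\EE\,\mathcal E\le\EE f(x_N)+C\Theta_N .
\end{equation}
Since $\mathcal E\ge0$, the lemma follows.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

In this proof $N$ ranges over powers of two. Every step has norm at most $\alpha_0H/c$ in the tangent space, so (A3) gives $f(x_{N_0})-f_{\inf}\le C$. By \eqref{eq:order}, $\sum_{N\ge N_0}\rho_N\le C$. By monotonicity, $N\alpha_N^2\mu_N\le2\sum_{N/2<t\le N}\alpha_t^2\mu_t$. Summing Lemma~\ref{lem:epoch} therefore yields
\begin{equation}\label{eq:level}
\EE f(x_N)-f_{\inf}\le C\Lambda_N\qquad(N\ge N_0).
\end{equation}

\paragraph{The iterates.}
Let $F=f\circ\pi$. Its gradient $\nabla F(y)=\pi'(y)^\top g(\pi(y))$ is bounded, is $C$-Lipschitz on segments in $U$, and equals $g$ on $\M$. Hence $\nabla F(z_t)=g(x_t)+O(\alpha_t)$. From \eqref{eq:z} and \eqref{eq:field},
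\[
\EE F(z_{t+1})\le\EE F(z_t)-\frac{\alpha_t}H\,\EE\|g(x_t)\|^2+C\alpha_t^2+C\alpha_t\,\EE\delta_t .
\]
Sum over $N\le t<2N$, and use $F\ge f_{\inf}$, $F(z_N)=f(x_N)+O(\alpha_N)$ and \eqref{eq:level}. This gives
\[
\sum_{N\le t<2N}\EE\|g(x_t)\|^2\le C\bigl(\Lambda_N/\alpha_N+N\alpha_N\bigr).
\]
Both $1/\alpha_N$ and $N\alpha_N$ grow geometrically along powers of two. The sum of these bounds over $N_0\le N\le T$ is thus at most $C(\Lambda_T/\alpha_T+T\alpha_T)$. The indices $t<N_0$ add at most $N_0H^2$. This proves \eqref{eq:raw}.

\paragraph{The averaged output.}
Let $T\ge T_0=2N_0$, take $N$ and $m$ from Algorithm~\ref{alg}, and use the notation of Appendix~\ref{app:epoch}. By \eqref{eq:order}, $1\le m\le N/2$.

Fix $t\in\{N,\dots,3N/2-1\}$. Let $k$ be the corresponding window length, $\bar x$ the weighted average in the last line of the algorithm, and $\hat x^{(t)}=\pi(\bar x)$. Put $u=s_{t+k}-s_t$, so that $u\le m\alpha\le\ell_0$. The points $x_t,\dots,x_{t+k-1}$ lie within $\rho$ of $x_t$. Hence so does $\bar x$, and $\hat x^{(t)}$ is well defined.

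Sum \eqref{eq:z} over the window, divide by $u$, and note that $\|z_{t+k}-z_t\|\le\rho+C\alpha\le2\rho$. Apply Lemma~\ref{lem:jensen}, with $h=2\rho$, to the pairs $(x_{t+j},D_{t+j-1})$ with weights $\alpha_{t+j}/u$. By \eqref{eq:field}, for every $s\in[s_t,s_{t+1})$,
\[
\|g(\hat x^{(t)})\|\le H\|b_{\bar D}(\bar x)\|\le C\Bigl(\frac\rho u+q_0+\rho V(s)+e^*(s)+\frac{\|W(s_t+u)-W(s_t)\|}u\Bigr).
\]
The last fraction is at most $\Xi(s_t)\,q_0(\ell_0/u)^{5/8}$, which by Young's inequality is at most $\rho/u+q_0\Xi(s_t)^{8/3}$.

It remains to bound $\rho/u$. If $k=m$, then $u\ge m\alpha/2\ge\ell_0/4$, so $\rho/u\le4q_0$. If $k<m$, then $\|x_{t+k}-x_t\|>\rho$. For $N\le i\le2N$ we have $\|Y(s_i)-x_i\|\le\rho/4+C\alpha\le3\rho/8$, so in this case $\|Y(s_t+u)-Y(s_t)\|\ge\rho/4$. It follows that $\rho/u\le4\|\dot Y\|^*(s)$, where $\|\dot Y\|^*$ is the maximal function of $\|\dot Y\|$. In both cases,
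\[
\|g(\hat x^{(t)})\|\le C\bigl(\|\dot Y\|^*(s)+Z(s)+q_0+q_0\Xi(s_t)^{8/3}\bigr).
\]
Square this, integrate over $s\in[s_t,s_{t+1})$, and sum over $t$. The maximal inequality with $p=2$ and \eqref{eq:Z} give
\[
\sum_t\alpha_t\,\EE\|g(\hat x^{(t)})\|^2\le C(\EE\,\mathcal E+\Theta_N).
\]
The index $t$ is uniform on $N/2$ values, and $\alpha_t\ge\alpha/2$. With \eqref{eq:master} we conclude that
\begin{equation}\label{eq:output}
\EE\|g(\hat x_T)\|^2\le C\,\frac{\EE f(x_N)-f_{\inf}+\Theta_N}{N\alpha_N}.
\end{equation}
Since $T/4<N\le T/2$ and $\Theta_N\le C\Lambda_N$, the bound \eqref{eq:level} gives \eqref{eq:avg}. For \eqref{eq:bdd}, use $f(x_N)-f_{\inf}\le\Delta$ instead, together with $\alpha_N\le2\alpha_T$ and $\mu_N=\alpha_N/\rho_N^2\le2\mu_T$.\qed

\subsection{Proofs of Corollaries~\ref{cor:dini} and~\ref{cor:holder}}

Let $\gamma=1/2$. By \eqref{eq:order} and the properties of a modulus, $C^{-1}\omega(t^{-1/4})\le\mu_t\le C\omega(t^{-1/6})$. Put $I(v)=\int_0^v\omega(e^{-w})\,dw$, so that $\Omega_T=1+I(\log T)$. For $\theta\in(0,1]$, comparison of the sum with an integral gives
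\[
0\le\sum_{t\le T}\frac{\omega(t^{-\theta})}t-\frac{I(\theta\log T)}\theta\le1 .
\]
The function $I$ is increasing and concave with $I(0)=0$, so $\theta I(v)\le I(\theta v)\le I(v)$. Hence $C^{-1}\Omega_T\le\Lambda_T\le C\Omega_T$. Corollary~\ref{cor:dini} now follows from \eqref{eq:raw} for $T\ge T_0$, and from $\|g\|\le H$ for $T<T_0$.

In the $\nu$-H\"older case, $\mu_t=\alpha_t^{\nu/(2+\nu)}$ once $\alpha_t\le1$. For $\gamma=(2+\nu)/(4+3\nu)$ this gives $\alpha_t^2\mu_t\le C/t$. Thus $\Lambda_T\le C\log T$ and $\alpha_T\mu_T\le C/(T\alpha_T)$. Since $1-\gamma=(2+2\nu)/(4+3\nu)$, Corollary~\ref{cor:holder} follows from \eqref{eq:avg} and \eqref{eq:bdd}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In this proof constants may depend on $\omega$, $\gamma$ and $\beta$, but not on $T$. The index $N$ ranges over powers of two with $N\ge N_1$, where $N_1$ is a sufficiently large power of two. Put $\lambda_N=\alpha_N/\rho_N=(\alpha_N\mu_N)^{1/2}$. These two expressions and \eqref{eq:order} show that
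\[
\lambda_N\to0,\qquad\lambda_N\le\lambda_{N/2}\le2\lambda_N,\qquad N\lambda_N^2\ge N^{1/3}.
\]

\paragraph{Step 1: the sawtooth.}
Fix smooth functions $\chi,\varsigma,\chi_0,\psi$ on $\R$ as follows.
\begin{itemize}
\item $\chi\ge0$ is $1$-periodic, is supported in $[0.4,0.6]+\mathbb Z$, and has $\int_0^1\chi=2$.
\item $\varsigma$ is $1$-periodic with values in $[0,\frac12]$, is supported in $[0.3,0.7]+\mathbb Z$, and equals $\frac12$ on $[0.4,0.6]$.
\item $\chi_0$ has values in $[0,1]$, equals $1$ on $(-\infty,0.1]$, and vanishes on $[0.2,\infty)$.
\item $\psi'$ is $1$-periodic with values in $[1,2]$, and $\psi''=1$ on $[0.2,0.8]$.
\end{itemize}
Let $\iota=1/(128\max\chi)$ and $k_N=\lfloor\iota N\lambda_N^2/8\rfloor$. For large $N_1$ we have $k_N\ge\iota N\lambda_N^2/16\ge1$ and $\lambda_N\le0.1$. Define $w_{N_1}=0$ and $w_{2N}=w_N+k_N\rho_N$. Then $w_N\to\infty$, because $N\lambda_N^2\rho_N\ge N\alpha_N^2\ge1$.

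On the zone $[w_N,w_{2N}]$ write $\theta=(y-w_N)/\rho_N$, and set
\[
\varphi'(y)=\iota\lambda_N\bigl(\chi(\theta)-1\bigr)-\iota(\lambda_{N/2}-\lambda_N)\chi_0(\theta),\qquad\sigma(y)=\varsigma(\theta).
\]
For $y\le0$ set $\varphi'(y)=-\iota\lambda_{N_1/2}$ and $\sigma(y)=0$. Let $\varphi(0)=0$. Near $w_N$ we have $\varphi'=-\iota\lambda_{N/2}$ and $\sigma=0$ on both sides, so $\varphi$ and $\sigma$ are smooth. Also $|\varphi'|\le1/4$.

On the zone with index $N$ we have $|\varphi''|\le C\lambda_N/\rho_N=C\omega(\rho_N)$ and $|\varphi'''|\le C\omega(\rho_N)/\rho_N$. Two points of this zone therefore satisfy
\begin{equation}\label{eq:phimod}
|\varphi''(y)-\varphi''(y')|\le C\omega(\rho_N)\min\{1,|y-y'|/\rho_N\}\le C\omega(|y-y'|).
\end{equation}
Since $\varphi''$ vanishes at the ends of each zone and on $(-\infty,0]$, the bound $C\omega(|y-y'|)$ holds for all $y\ne y'$ after doubling $C$.

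Let $\tilde\varphi$ be the continuous function with $\tilde\varphi(0)=0$, slope $\iota\lambda_N$ on $[w_N,w_{2N}]$, and slope $\iota\lambda_{N_1}$ on $(-\infty,0]$. It is increasing and concave. Because $\chi-2$ has mean zero, the integral of $\varphi'-\tilde\varphi'$ over any initial part of a zone is $O(\lambda_N\rho_N)=O(\alpha_N)$. These bounds are summable over powers of two. With $B=(1-\beta)^{-1/2}$, we get
\begin{equation}\label{eq:concave}
|\varphi-\tilde\varphi|\le C\ \text{ on }[-B,\infty),\qquad\tilde\varphi(w_{2N})-\tilde\varphi(w_N)=\iota\alpha_Nk_N\ge\frac{\iota^2}{16}N\alpha_N^2\mu_N .
\end{equation}

\paragraph{Step 2: the noise drives the iterate upward.}
Consider the chain
\[
y_2=0,\qquad y_{t+1}=y_t-\alpha_t\bigl(\varphi'(y_t)+\zeta_t\sigma(y_t)\bigr).
\]
Let $\mathcal A$ be the event that $\zeta_1=\dots=\zeta_{N_1-1}=-1$ and that $y_t\ge w_N$ for all $N$ and all $t\ge N$. We show that $\Pr(\mathcal A)\ge p_0:=2^{-N_1}$.

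We have $\sigma\ge\varphi'$ everywhere, because $\sigma=1/2$ wherever $\varphi'>0$. On the prescribed initial signs the chain is thus nondecreasing up to time $N_1$, and $y_{N_1}\ge0=w_{N_1}$.

The chain cannot return across a zone boundary: if $t\ge N/2$ and $y_t\ge w_N$, then $y_{t+1}\ge w_N$. Indeed, on $[w_N,w_N+0.3\rho_N]$ we have $\sigma=0$ and $\varphi'<0$, so the chain moves to the right. From any point further right it moves by at most $\alpha_t\le2\lambda_N\rho_N\le0.2\rho_N$.

Now suppose that $N\le t<2N$ and $y_t\in[w_N,w_{2N})$. Write $\lambda=\lambda_N$ and $\theta_t=(y_t-w_N)/\rho_N$. Then
\[
\theta_{t+1}=\theta_t+d-\zeta_tv,\qquad d=-\frac{\alpha_t}{\rho_N}\varphi'(y_t),\qquad v=\frac{\alpha_t}{\rho_N}\varsigma(\theta_t),\qquad\frac{\alpha_t}{\rho_N}\in[\lambda/2,\lambda].
\]
Either $v=0$ or $[\theta_t-v,\theta_t+v]\subset[0.2,0.8]+\mathbb Z$. In both cases $\frac12\psi(\theta_t+v)+\frac12\psi(\theta_t-v)=\psi(\theta_t)+v^2/2$. If $\chi(\theta_t)=0$, then $d\ge\iota\lambda^2/2$. If $\chi(\theta_t)>0$, then $v\ge\lambda/4$ and $d\ge-\lambda^2/128$. Since $1\le\psi'\le2$, it follows that
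\[
\EE[\psi(\theta_{t+1})-\psi(\theta_t)\mid\zeta_1,\dots,\zeta_{t-1}]\ge\min\Bigl\{\frac{\iota\lambda^2}2,\ \frac{\lambda^2}{32}-\frac{\lambda^2}{64}\Bigr\}=\frac{\iota\lambda^2}2 .
\]
The martingale part of this increment has absolute value at most $2v\le\lambda$.

Condition on a history with $y_N\ge w_N$, and stop the chain when it reaches $[w_{2N},\infty)$. If it has not stopped by time $2N$, then $\psi(\theta_{2N})-\psi(\theta_N)\le2k_N\le\iota N\lambda^2/4$. The stopped martingale is then at most $-\iota N\lambda^2/4$. By the Azuma--Hoeffding inequality, this has probability at most
\[
\exp(-\iota^2N\lambda^2/32)\le\exp(-\iota^2N^{1/3}/32).
\]
Otherwise $y_{2N}\ge w_{2N}$, since the chain cannot return. For large $N_1$ the failure probabilities sum to at most $1/2$. Hence $\Pr(\mathcal A)\ge p_0$.

On $\mathcal A$ we have $y_t\ge0$ for all $t\ge2$. For $N\le t<2N$, the monotonicity of $\alpha_i^2\mu_i$ and \eqref{eq:concave} give
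\[
\Lambda_t\le C+3\sum_{N_1\le N'<N}N'\alpha_{N'}^2\mu_{N'}\le C+C\tilde\varphi(w_N),
\]
where $N'$ ranges over powers of two. So there are constants $c_1\in(0,1/32]$ and $C_1\ge B$ such that
\begin{equation}\label{eq:climb}
\tilde\varphi(y_t)\ge c_1\Lambda_t-C_1\qquad\text{on }\mathcal A,\text{ for all }t\ge2 .
\end{equation}

\paragraph{Step 3: the objective.}
Let $A_t=\sum_{i\le t}\alpha_i$, so that $A_t\le2t\alpha_t$. The ratio $\Lambda_t/A_t$ is nonincreasing. Indeed, it is the sum of $1/A_t$ and a running weighted mean of the nonincreasing sequence $\alpha_i\mu_i$. Its first value is $2$. Define $\varepsilon>0$ by $\varepsilon^2=c_1\Lambda_T/A_T$. Then
\begin{equation}\label{eq:eps}
\varepsilon\le1/4,\qquad\varepsilon^2A_t\le c_1\Lambda_t\quad\text{for }t\le T .
\end{equation}
The set
\[
\mathcal K=\{(u,y):y\ge-B,\ \tilde\varphi(y)-\varepsilon u\ge-C_1\}
\]
is convex and contains $x_1:=(-B,-B)$. By \eqref{eq:concave}, there is a constant $C_2$ such that $\varphi(y)-\varepsilon u\ge-C_2$ on $\mathcal K$. Fix a smooth function $\Phi$ with $0\le\Phi'\le1$ that is the identity on $[-C_2,\infty)$ and is constant on $(-\infty,-C_2-1]$. Define
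\[
f(u,y)=\Phi\bigl(\varphi(y)-\varepsilon u\bigr).
\]
On $\mathcal K$ we have $\nabla f=(-\varepsilon,\varphi'(y))$. The function $f$ attains its minimum, and $f(x_1)-f_{\inf}\le C$. Its gradient and Hessian are bounded uniformly in $T$. Each entry of the Hessian is a sum of products of bounded factors. All these factors are uniformly Lipschitz except $\varphi''$, which obeys \eqref{eq:phimod}. Since $\min(u,1)\le\omega(u)$, the Hessian has modulus of continuity $C\omega$. Thus (A1), (A3) and Assumption~\ref{as:hess} hold uniformly in $T$. Assumption~\ref{as:geom} is trivial here.

Fix a smooth $\chi_1$ with values in $[0,1]$, compact support in $(-\infty,0)$, and $\chi_1(-B)=1$. Put
\[
\sigma_1=(B-\varepsilon)\chi_1,\qquad\sigma_2=(B+\varphi'(-B))\chi_1+\sigma,\qquad f_\pm(u,y)=f(u,y)\pm\Bigl(\int_0^u\sigma_1+\int_0^y\sigma_2\Bigr).
\]
Then (A2) holds uniformly in $T$. We have $\nabla f_-(x_1)=(-B,-B)$, and both entries of $\nabla f_+(x_1)$ are at least $B-1/2\ge1/2$. Hence (A4) holds with $c=\sqrt{1-\beta}/2$. This proves (i).

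\paragraph{Step 4: the iterates of RASA.}
On $\mathcal A$ the first stochastic gradient is $(-B,-B)$. Therefore $\hat\bl_1=(1,1)$, $\hat\br_1=1$, $D_1=I$ and $x_2=(0,0)$. We claim that on $\mathcal A$, for $2\le t\le T$,
\[
D_{t-1}=I\qquad\text{and}\qquad x_t=\bigl(\varepsilon(A_{t-1}-1),\,y_t\bigr).
\]
This holds for $t=2$. If it holds up to time $t$, then $x_t\in\mathcal K$ by \eqref{eq:climb} and \eqref{eq:eps}, and both coordinates of $x_t$ are nonnegative. Hence
\[
\bG_t=\bigl(-\varepsilon,\ \varphi'(y_t)+\zeta_t\sigma(y_t)\bigr).
\]
Both entries have absolute value at most $1$. The entries of $\bl_t$ and $\br_t$ therefore stay at most $1$, so $D_t=I$, and the claim holds at time $t+1$. In particular, RASA coincides with SGD on $\mathcal A$.

On $\mathcal A$, then, the points $x_1,\dots,x_T$ lie in the convex set $\mathcal K$. Everywhere on this set,
\[
\|\nabla f\|^2\ge\varepsilon^2\ge\frac{c_1}2\,\frac{\Lambda_T}{T\alpha_T}.
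\]
This proves (ii) with $c_0=c_1/2$.\qed

\end{document}
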